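# Inverse Dominant Problems under Weighted $l_\infty$ Norm: Oracle Bounds in Terms of the Size of the Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many linear subproblems must be solved to settle an inverse dominant problem under weighted $l_\infty$ norm, when the ground set has $n$ elements and each feasible set has at most $k$. For unit costs $O(k+\log n)$ subproblems are known to suffice. For general costs the best known bound with polynomial additional work is $O(n\log n)$. We first give a randomized exact algorithm that solves $O(k^2\log^4 n)$ subproblems in expectation and otherwise runs in expected strongly polynomial time. For the improvement problems on shortest directed paths, perfect matchings and common bases of two matroids, the same algorithm needs only $O(k\log^4 n)$ subproblems. The general bound also holds for linear fractional combinatorial optimization with non-negative denominator coefficients. We then prove that any exact algorithm which sees the feasible sets only through the subproblem needs $\Omega(\sqrt k)$ subproblems in the worst case, even if it is randomized and may choose arbitrary weights.

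**Key words:** dominant set, improvement problem, isolation lemma, linear fractional combinatorial optimization, oracle complexity, randomized algorithm

## 1. Introduction

In an improvement problem, the weights of a combinatorial optimization problem are to be changed as cheaply as possible so that the optimal value reaches a prescribed level. Wang, Yang and Zhang [17] expressed a large class of such problems, with bounds on the changes and a weighted $l_\infty$ cost, as one inverse dominant problem. It is a counterpart of an earlier model of Zhang and Liu [18]. Their method repeatedly calls an algorithm for the original problem, which we refer to as the *oracle*. A binary search removes the bounds, and the remaining ratio problem is solved by the discrete Newton method, whose strong polynomiality is due to Radzik [14].

Let $n$ be the size of the ground set and $k$ the largest size of a feasible set. The bound in [17] is $O(n^2\log n)$ oracle calls. Dadush et al. [4] reduced it to $O(n\log n)$ by adding a look-ahead step to the Newton method. Bérczi et al. [2] gave a Newton-type algorithm for related inverse problems, which is strongly polynomial for unit costs. Megiddo's parametric search [11] gives fast algorithms for particular problems, see for example [3], but it simulates the inner steps of the oracle.

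The last paragraph of [17] observes that $O(k+\log n)$ calls suffice when all costs are equal. This can be far smaller than $n$: a dense graph on $\nu$ vertices has about $\nu^2$ edges, while its paths, trees and matchings have fewer than $\nu$. We ask whether a bound of this kind survives for arbitrary costs. The Newton method does not provide one, since it can take $n$ iterations for $k=1$, with or without look-ahead. A binary search over the ratios of all sets of size at most $k$ uses $O(k\log n)$ calls, but listing these ratios takes $n^{O(k)}$ time.

In this paper we answer the question with a randomized algorithm. It always returns an optimal solution, makes $O(k^2\log^4 n)$ calls in expectation, and otherwise runs in expected strongly polynomial time. If the original problem has dual solutions of a simple form, the bound drops to $O(k\log^4 n)$. For the standard network improvement problems on dense simple graphs, this replaces $O(\nu^2\log\nu)$ calls by $O(\nu\log^4\nu)$. To our knowledge, no earlier polynomial algorithm for general costs has a number of calls polynomial in $k$ and $\log n$.

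Our algorithm takes the Newton step from a randomly chosen near-optimal set. Random candidates are a familiar substitute for parametric search [10]. Here the candidates cannot be listed, so we obtain one by perturbing the weights. The analysis uses a variant of the isolation lemma [12, 1] with exponential perturbations, whose lack of memory is exploited as in Kalai and Vempala [7]. We also use the Diophantine approximation technique of Frank and Tardos [6].

We further show that some power of $k$ is unavoidable: $\Omega(\sqrt k)$ calls are necessary on instances with $n$ polynomial in $k$. Lower bounds in this oracle model are known for other nonlinear objectives [8]. For continuous fractional programs, Wang et al. [16] proved lower bounds when each query is a value of the parameter. Our queries may be arbitrary weight vectors.

Section 2 states the model and reduces it to a ratio problem. Section 3 analyzes the perturbed Newton procedure, and Section 4 builds the complete algorithm from it. Section 5 proves the lower bound. We write $x(F)=\sum_{e\in F}x(e)$, and logarithms are to base 2.

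## 2. The Model and Its Reduction to a Ratio Problem

Let $E$ be a set of $n\geqslant3$ elements, and let $\mathcal F$ be a non-empty family of subsets of $E$, each of size at most a known integer $k$ with $1\leqslant k\leqslant n$. We are given a set $S\subseteq E$, a level $c$, weights $w$, bounds $0\leqslant b\leqslant w$ and costs $p>0$. All data are rational. The deficiency of $F$ is $d_w(F)=w(F\setminus S)-w(F\cap S)$, and the inverse dominant problem of [17] is

$$\text{(IP)}\qquad \min_{\bar w}\ \max_{e\in E}p(e)|\bar w(e)-w(e)|\quad\text{s.t.}\quad \min_{F\in\mathcal F}d_{\bar w}(F)\leqslant c,\quad |\bar w-w|\leqslant b .$$

A *call* submits a vector $x$ to the oracle and receives some $F\in\mathcal F$ minimizing $x(F)$.

We recall the first phase of [17]. With budget $r$, the best weight vector $w_r$ moves each weight by $\min\{r/p(e),b(e)\}$, upwards on $S$ and downwards elsewhere. A binary search over $0$ and the numbers $p(e)b(e)$ takes $O(\log n)$ calls. It shows that no change is needed, or that (IP) is infeasible, or it finds consecutive values $r'<r''$ such that $w_{r''}$ is feasible and $w_{r'}$ is not.

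In the last case, put $\mu(e)=1/p(e)$ if $p(e)b(e)\geqslant r''$, and $\mu(e)=0$ otherwise. On $[r',r'']$ we can write

$$d_{w_r}(F)-c=f(F)-rg(F),\qquad f(F)=a_0+a(F),\quad g(F)=\mu(F).$$

Hence the optimal value of (IP) is that of the following problem.

**(RP)** Suppose that $\mu\geqslant0$, and that $f(F)\geqslant0$ whenever $F\in\mathcal F$ has $g(F)=0$. Put $\rho(F)=f(F)/g(F)$ if $g(F)>0$, and $\rho(F)=+\infty$ otherwise. Given a member of $\mathcal F$ with finite ratio $u_0$, find $r^*=\min_{F\in\mathcal F}\rho(F)$.

For (IP), the set returned at $r''$ serves as the given member. Problem (RP) also includes Radzik's linear fractional problem when the denominator has non-negative coefficients.

Call a vector $x$ *admissible* if $x\geqslant a-u_0\mu$. Our algorithm for (RP) submits only admissible vectors. In an improvement problem, where $S=\emptyset$, these are non-negative.

The following example shows the difficulty with the Newton method. Let $\mathcal F$ consist of the singletons $\{e_j\}$, $1\leqslant j\leqslant n$, and take $S=\emptyset$, $c=1$, $w(e_j)=1+8^{-j}$, $p(e_j)=2^j$, $b(e_j)=2^{-j}$. Then $f-rg$ equals $2^{-j}(4^{-j}-r)$ on $\{e_j\}$. At $r=4^{-i}$ with $0\leqslant i<n$, the minimizer is $\{e_{i+1}\}$. So the method, started at $r''=1$, visits all $n$ sets. The look-ahead point $2\cdot4^{-i-1}-4^{-i}$ of [4] is negative and is always rejected.

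For $A\subseteq E$ let $\mathcal F_A=\{F\in\mathcal F\mid F\subseteq A\}$, and put

$$h_A(r)=\min_{F\in\mathcal F_A}\{f(F)-rg(F)\},\qquad r_A=\min_{F\in\mathcal F_A}\rho(F).$$

An empty minimum is $+\infty$. A linear function can be minimized over $\mathcal F_A$ with one call, by adding a large number to the coefficients outside $A$. We use two standard facts.

LEMMA 2.1. (a) *$h_A(r)<0$ if and only if $r>r_A$.*

(b) *If $F$ attains $h_A(r)<0$, then $\rho(F')\geqslant\rho(F)$ for every $F'\in\mathcal F_A$ with $g(F')\geqslant g(F)$.*

*Proof.* Part (a) follows from the definitions. Part (b) follows from $(r-\rho(F'))g(F')\leqslant(r-\rho(F))g(F)$, whose right-hand side is positive. □

The sharper bound needs the next notion. It is used only in the analysis.

DEFINITION 2.1. Let $0\leqslant R\leqslant n^2$. The family $\mathcal F$ has *slack rank at most $R$* if for every admissible $x$ there are a vector $\gamma\geqslant0$, numbers $y_1,\dots,y_R\geqslant0$ and functions $\sigma_i:\mathcal F\to\{0,1,\dots,n\}$ such that

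$$x(F)-\min_{F'\in\mathcal F}x(F')=\gamma(F)+\sum_{i=1}^R y_i\sigma_i(F)\qquad\text{for all }F\in\mathcal F. \tag{1}$$

LEMMA 2.2. *A representation* (1) *exists with*

(a) *$R=0$ for the directed paths between two given vertices, if $x\geqslant0$;*

(b) *$R\leqslant\nu$ for the perfect matchings of a graph on $\nu$ vertices;*

(c) *$R\leqslant k$ for the bases of a matroid of rank $k$, and $R\leqslant2k$ for the common bases of two such matroids.*

*In* (b) *and* (c)*, replacing each set by its symmetric difference with $S$ increases $R$ by at most $|S|$.*

*Proof.* For (a), let $\gamma$ be the reduced lengths with respect to the distances from the initial vertex, and let $\gamma=0$ on unreachable arcs.

For (b), Edmonds' linear program for perfect matchings has an optimal dual solution whose odd sets $U$, $|U|\geqslant3$, form a laminar family [15]. There are fewer than $\nu$ such sets. Take the reduced costs as $\gamma$, and put $\sigma_U(F)=|F\cap\delta(U)|-1$, where $\delta(U)$ is the cut defined by $U$.

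For (c), let $B$ be a minimum base and let $x_1<\dots<x_q$ be the distinct weights in $B$. Let $X_i$ be the closure of $\{e\in B\mid x(e)\leqslant x_i\}$, and let $X_0$ be the set of loops. Put $\gamma(e)=x(e)-x_i$ on $X_i\setminus X_{i-1}$ and $\gamma=0$ on $X_0$. An element of $X_i\setminus X_{i-1}$ can replace some element of weight $x_i$ in $B$, so $\gamma\geqslant0$. Summation by parts gives, for each base $F$,

$$x(F)-x(B)=\gamma(F)+\sum_{i<q}(x_{i+1}-x_i)\bigl(\operatorname{rank}X_i-|F\cap X_i|\bigr).$$

For two matroids, Frank's weight splitting theorem [5] gives $x=x'+x''$ such that a minimum common base is an $x'$-minimum base of the first matroid and an $x''$-minimum base of the second. Add the two representations.

Finally, $x(F\triangle S)=x(S)+\tilde x(F)$, where $\tilde x$ is $x$ with its signs changed on $S$. Apply (1) to $\tilde x$, and move the terms of $\gamma(F)$ with $e\in S$ into the second sum. □

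## 3. A Perturbed Newton Procedure

We begin with the probabilistic tool. Let $\xi(e)$, $e\in E$, be independent exponential variables with mean 1.

LEMMA 3.1. *Let $\mathcal G$ be a non-empty family of subsets of $E$ of size at most $k$. Let $Z(F)=\phi(F)-\xi(F)$, where $\phi$ is any fixed real function on $\mathcal G$, and let $\hat F$ be the almost surely unique minimizer of $Z$.*

(a) *For $0<\delta\leqslant1$, the probability that some $F\neq\hat F$ has $Z(F)\leqslant Z(\hat F)+\delta$ is at most $3k\delta$.*

(b) *For $H\subseteq E$, the probability that all members of $\mathcal G$ disjoint from $H$ have $Z(F)\geqslant Z(\hat F)+1$ is at least $\frac13\Pr(\hat F\cap H\neq\emptyset)$.*

*Proof.* Put

$$T_e=\min_{F\ni e}\{Z(F)+\xi(e)\}-\min_{F\not\ni e}Z(F).$$

This quantity, possibly infinite, does not depend on $\xi(e)$. The best set containing $e$ beats the best set avoiding $e$ by $\xi(e)-T_e$. Thus, almost surely, $e\in\hat F$ exactly when $\xi(e)>T_e$.

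(a) If $F\neq\hat F$ and $Z(F)\leqslant Z(\hat F)+\delta$, then each $e\in F\triangle\hat F$ satisfies $|\xi(e)-T_e|\leqslant\delta$. For every fixed $T$,

$$\Pr(|\xi(e)-T|\leqslant\delta)\leqslant(\exp(\delta)-\exp(-\delta))\Pr(\xi(e)>T)\leqslant3\delta\Pr(\xi(e)>T).$$

Condition on the other variables and sum over $e$. The result is at most $3\delta\,\mathbb E|\hat F|\leqslant3k\delta$.

(b) Order $H$, ignoring elements that lie in no member of $\mathcal G$. Let $B_e$ be the event that $e$ is the first element of $H$ in the best set containing $e$. It does not depend on $\xi(e)$. The events $B_e\cap\{\xi(e)>T_e\}$ partition the event $\hat F\cap H\neq\emptyset$, up to a null set. The desired inequality holds on each $B_e\cap\{\xi(e)>T_e+1\}$. Since $\Pr(\xi(e)>T+1)\geqslant\frac13\Pr(\xi(e)>T)$ for every $T$, conditioning and summing over $e$ proves the claim. □

From now on, $u$ denotes the ratio of a stored member of $\mathcal F$. It starts at $u_0$ and never increases. For $A\subseteq E$ and $G>0$, consider the property

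$$\mathrm P(A,G):\qquad g(F)\leqslant G\ \text{ for every }F\in\mathcal F_A\text{ with }\rho(F)<u .$$

Assuming $\mathrm P(A,G)$, the procedure below lowers $u$ until $\mathrm P(A,G/2)$ holds.

Let $L=\lceil\log 8n\rceil$, and let $\varepsilon$ be the largest power of $1/2$ not exceeding $1/(1000n^3L)$. To *test* a value $r\leqslant u$ means to compute $h_A(r)$ and a minimizer $F$, subject to this exit rule: if $h_A(r)<0$ and $g(F)<G/2$, set $u=\rho(F)$ and stop the whole procedure.

**Procedure Halve$(A,G)$:**

*Step 1.* Test $u$. If $h_A(u)\geqslant0$, stop. Otherwise put $\Delta=-h_A(u)/G$ and $t=\Delta G/(16kL)$.

*Step 2.* Test $u-2\Delta$. Bisect $[u-2\Delta,u]$ by further tests until a number $\ell$ with $h_A(\ell)\geqslant0>h_A(\ell+\varepsilon\Delta)$ is found. Let $F_1$ be the set returned at $\ell+\varepsilon\Delta$.

*Step 3.* Draw a new vector $\xi$. For each $e$, take a rational $\eta(e)\in[0,L]$ within $\varepsilon$ of $\max\{L-\xi(e),0\}$. Find $F_2\in\mathcal F_A$ minimizing

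$$f(F)-(\ell+\Delta/2)g(F)+t\,\eta(F). \tag{2}$$

*Step 4.* Set $u=\min\{\rho(F_1),\rho(F_2)\}$ and go to Step 1.

Writing $\xi(e)=-\ln U$ with $U$ uniform on $[0,1]$, we can compute $\eta(e)$ from the first $O(\log n)$ bits of $U$.

The procedure is well defined. Indeed, a set with $g(F)\geqslant G/2$ has value at least $h_A(u)+\Delta G=0$ at $u-2\Delta$. So either the first test of Step 2 exits, or $h_A(u-2\Delta)\geqslant0$ and the bisection can start. By Lemma 2.1, $\mathrm P(A,G/2)$ holds whenever the procedure stops. Each iteration uses $O(\log n)$ calls.

It remains to count the *full* iterations, that is, those reaching Step 3. We may assume that $r_A<u$ at the start. Put

$$s(F)=f(F)-r_Ag(F),\qquad \mathcal G=\{F\in\mathcal F_A\mid g(F)\leqslant G\}.$$

Then $s\geqslant0$ on $\mathcal F_A$, and $\mathrm P(A,G)$ implies that some member of $\mathcal G$ has $s=0$. Neither $s$ nor $\mathcal G$ changes during the procedure. We call $t$ the *scale* of an iteration.

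LEMMA 3.2. *In a full iteration with scale $t$ we have $F_2\in\mathcal G$. If another full iteration follows, its scale satisfies*

$$0<t'\leqslant\min\Bigl\{\varepsilon t,\ \frac{s(F_2)}{4kL}\Bigr\}.$$

*Proof.* The set returned in Step 1 has $g\leqslant G$, and therefore $\Delta\leqslant u-r_A$. Also $\ell\leqslant r_A<\ell+\varepsilon\Delta$. Hence $r=\ell+\Delta/2$ is smaller than $u$.

No exit occurred, so $g(F_1)\geqslant G/2$. The value of (2) at $F_1$ is therefore less than

$$-(\tfrac12-\varepsilon)\Delta G/2+\Delta G/16\leqslant-\Delta G/8 .$$

Since $\eta\geqslant0$, it follows that $f(F_2)-rg(F_2)<-\Delta G/8$. In particular $\rho(F_2)<u$, so $F_2\in\mathcal G$. On the other hand,

$$f(F_2)-rg(F_2)=s(F_2)-(r-r_A)g(F_2)\geqslant-\Delta g(F_2)/2,$$

which gives $g(F_2)>G/4$. The values $u'$ and $\Delta'$ of the next iteration thus satisfy

$$\Delta'\leqslant u'-r_A\leqslant\min\{\varepsilon\Delta,\ 4s(F_2)/G\}.$$

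Multiply by $G/(16kL)$. □

We now introduce the potential. For $t>0$ and $F\in\mathcal G$, let

$$Z_t(F)=\frac{s(F)}t-8kL\,\frac{g(F)}G+L|F|-\xi(F).$$

Let $\hat F_t$ be the minimizer and $V_t$ the minimum value, and put $\Phi(t)=\mathbb E V_t$. Since $s\geqslant0$, both $V_t$ and $\Phi(t)$ can only increase as $t$ decreases.

A set with $s=0$ shows that $V_t\leqslant kL$. Moreover, $V_t\geqslant-8kL-\sum_e\max\{\xi(e)-L,0\}$, and the last sum has mean $n\exp(-L)\leqslant1/8$. Thus

$$-9kL\leqslant\Phi(t)\leqslant kL. \tag{3}$$

Let $m(t)$ be a median of the random variable $s(\hat F_t)$. Call a full iteration with scale $t$ *successful* if $s(F_2)\leqslant m(t)$.

LEMMA 3.3. *Conditional on everything before its Step 3, a full iteration is successful with probability at least $1/4$.*

*Proof.* With probability at least $7/8$, all $\xi(e)$ are at most $L$. We have $1/2-\varepsilon<(\ell+\Delta/2-r_A)/\Delta\leqslant1/2$. So in this case the function (2), divided by $t$, differs from $Z_t$ on $\mathcal G$ by at most

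$$16kL\varepsilon+k\varepsilon<\frac1{48k}.$$

By Lemma 3.1(a), with probability at least $7/8$ every $F\neq\hat F_t$ has $Z_t(F)>V_t+1/(24k)$. If both events occur, then $F_2=\hat F_t$, because $F_2\in\mathcal G$. Finally, $s(\hat F_t)\leqslant m(t)$ with probability at least $1/2$. □

THEOREM 3.1. *If $\mathrm P(A,G)$ holds, then* Halve$(A,G)$ *performs $O(k^2\log n)$ iterations in expectation. If $\mathcal F$ has slack rank at most $R$, it performs $O(k\log n+R)$ iterations in expectation.*

*Proof.* By Lemma 3.3, the expected number of full iterations is at most four times the expected number of successful ones. It therefore suffices to bound, in every run, the number of successful iterations that are followed by another full iteration.

Consider such an iteration. Let $t$ be its scale, $t'$ the next scale, and $m=m(t)$. Lemma 3.2 gives $0<t'\leqslant\min\{\varepsilon t,m/(4kL)\}$, and hence

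$$Z_{t'}(F)-Z_t(F)\geqslant\frac{s(F)}{2t'}\geqslant\frac{2kL}m\,s(F)\qquad\text{for all }F\in\mathcal G. \tag{4}$$

We now regard $t$ and $t'$ as fixed numbers. The probabilities below refer to the vector $\xi$ in the definition of $\Phi$.

Put $\delta=1/(24k)$. With probability at least $1/2-1/8$, we have $s(\hat F_t)\geqslant m$ and all other sets satisfy $Z_t(F)>V_t+\delta$. On this event, (4) yields $V_{t'}\geqslant V_t+\delta$. Since always $V_{t'}\geqslant V_t$, we get

$$\Phi(t')-\Phi(t)\geqslant\frac{3\delta}8=\frac1{64k}.$$

By (3), this happens at most $640k^2L$ times. This proves the first bound.

For the second bound, apply (1) to $a-r_A\mu$ with a large number added outside $A$. This vector is admissible, and we obtain $s(F)=\gamma(F)+\sum_i y_i\sigma_i(F)$ on $\mathcal F_A$. We keep this representation fixed for the whole procedure. For the iteration under consideration, let $H=\{e\mid\gamma(e)\geqslant m/(2k)\}$.

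*Case 1:* $\Pr(\hat F_t\cap H\neq\emptyset)\geqslant1/4$. By (4), each set meeting $H$ has $Z_{t'}(F)\geqslant V_t+1$. By Lemma 3.1(b), with probability at least $1/12$ this also holds for all sets avoiding $H$. So $\Phi(t')-\Phi(t)\geqslant1/12$, and this case occurs at most $120kL$ times.

*Case 2:* $\Pr(\hat F_t\cap H\neq\emptyset)<1/4$. Since $1/2-1/4-1/8>0$, there is an outcome in which all $\xi(e)\leqslant L$ and the set $F=\hat F_t$ avoids $H$ and has $s(F)\geqslant m$. Then $\gamma(F)\leqslant m/2$. Also $s(F)/t-8kL\leqslant V_t\leqslant kL$. Therefore

$$m/2\leqslant\sum_i y_i\sigma_i(F)\leqslant9kLt .$$

Choose $i$ with $\sigma_i(F)>0$ and $y_i$ largest. Then $m/(2n^3)\leqslant y_i\leqslant9kLt$, and so

$$\frac{2kL}{n^3}\,t'\leqslant y_i\leqslant9kLt. \tag{5}$$

Charge the iteration to $i$. Let $t_1,t_2,\dots$ be the scales of the full iterations. If iterations $j<j'$ are charged to the same index, (5) gives $t_{j+1}\leqslant\frac92n^3t_{j'}$. For $j'\geqslant j+2$ this contradicts $t_{j'}\leqslant\varepsilon t_{j+1}$. Hence Case 2 occurs at most $2R$ times. □

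## 4. The Complete Algorithm and Its Complexity

Repeating Halve is not enough, because the denominators may spread over $n$ widely separated magnitudes. We show that only $O(\log n)$ of these magnitudes need attention in expectation.

We first estimate the distance from $u$ to $r^*$. We use the strongly polynomial form, due to Frank and Tardos [6], of the simultaneous approximation algorithm of [9]. Given a rational vector $v$ of dimension $d$ with $\|v\|_\infty=1$, it finds an integer vector $\bar v$ and an integer $q$ such that $1\leqslant q\leqslant2^{O(d^2)}$ and $\|qv-\bar v\|_\infty\leqslant1/(2d)$.

LEMMA 4.1. *If $u>r^*$, a number $\Delta$ with $\Delta<u-r^*\leqslant2\Delta$ can be found with $O(\log n)$ calls and strongly polynomial additional work.*

*Proof.* We follow the decomposition in [6]. Let $d=n+1$ and $v=(-a_0,\,u\mu-a)$. Approximate $v/\|v\|_\infty$ as above, and put $\lambda=\|v\|_\infty/q$ and $v'=v-\lambda\bar v$. Then $\|v'\|_\infty\leqslant\lambda/(2d)$. Zero coordinates and coordinates of largest modulus are approximated exactly, so $v'$ has smaller support than $v$.

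For a 0–1 vector $z$, either $z\bar v=0$ and $zv=zv'$, or $\lambda/2\leqslant|zv|\leqslant dq\lambda$. Repeat the construction with $v'$ until the zero vector is reached. This gives at most $d$ intervals that contain all positive subset sums of $v$. In each interval the ratio of the endpoints is $2^{O(n^2)}$.

For an optimal set $F$, the number $(u-r^*)g(F)$ is such a subset sum, and $\mu(e)\leqslant g(F)\leqslant k\mu(e)$ for some $e$. Thus $u-r^*$ lies in one of $O(n^2)$ known intervals with endpoint ratio $2^{O(n^2)}$. Cover each by a geometric progression with ratio 2, starting at half its left endpoint. The resulting $O(n^4)$ numbers include a valid $\Delta$. The largest of them with $h_E(u-\Delta)<0$ is then also valid, and binary search finds it. □

If the positive values of $\mu$ satisfy $\mu_{\max}/\mu_{\min}\leqslant2^{n^{O(1)}}$, no Diophantine approximation is needed. One can search the single interval from $-h_E(u)/(k\mu_{\max})$ to $-h_E(u)/\mu_{\min}$.

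Next we group the elements with $\mu(e)>0$ into classes $C_1,\dots,C_M$. Put $K=8k$. Let $\beta_j$ be the largest value of $\mu$ outside $C_1\cup\dots\cup C_{j-1}$, and let

$$C_j=\{e\mid\beta_j/K<\mu(e)\leqslant\beta_j\}.$$

Put $C_{M+1}=\emptyset$. The *index* of a set $F$ with $g(F)>0$ is the least $j$ such that $F$ meets $C_j$. Since $\beta_{j+1}\leqslant\beta_j/K$, a member of $\mathcal F$ of index $j$ satisfies

$$g(F)>\beta_j/K,\qquad \mu\bigl(F\setminus(C_j\cup C_{j+1})\bigr)\leqslant k\beta_j/K^2<g(F)/8. \tag{6}$$

Let $\rho_j$ be the least ratio of a member of $\mathcal F$ of index $j$, and let $A_j=E\setminus(C_1\cup\dots\cup C_{j-1})$.

For $D\subseteq\{1,\dots,M\}$, put $z_D(e)=0$ if $e\in C_j\cup C_{j+1}$ for some $j\in D$, and $z_D(e)=\mu(e)$ otherwise.

**Algorithm:**

*Step 0.* Set $u=u_0$.

*Step 1.* If $h_E(u)\geqslant0$, stop with $r^*=u$. Otherwise find $\Delta$ as in Lemma 4.1.

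*Step 2.* Order $1,\dots,M$ uniformly at random. By binary search, find the shortest initial segment $D$ such that

$$\min_{F\in\mathcal F}\{f(F)-ug(F)+4\Delta z_D(F)\}<0. \tag{7}$$

Let $j$ be its last member.

*Step 3.* Find a set $F$ attaining $h_E(u-\Delta)$, and set $u=\rho(F)$.

*Step 4.* Run Halve$(A_j,2^{-i}k\beta_j)$ for $i=0,1,\dots,\lceil\log kK\rceil-1$. Go to Step 1.

Step 2 is well defined, since the left side of (7) does not increase as $D$ grows and equals $h_E(u)<0$ for the full segment. Claim (i) below shows that $D$ is non-empty.

In Step 4, $\mathrm P(A_j,k\beta_j)$ holds trivially, and each run of Halve supplies the hypothesis of the next. At the end $\mathrm P(A_j,\beta_j/K)$ holds. By (6), we then have $u\leqslant\rho_j$.

LEMMA 4.2. *The expected number of passes through Steps 1–4 is $O(\log n)$.*

*Proof.* For the values of $u$ and $\Delta$ in Step 1, let

$$I=\{i\mid\rho_i<u\},\qquad I^-=\{i\mid\rho_i<u-\Delta\}.$$

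Let $I^+$ consist of the indices at distance at most 1 from a member of $I$. We claim:

(i) if $D\cap I^+=\emptyset$, then (7) fails;

(ii) if $D\cap I^-\neq\emptyset$, then (7) holds.

For (i), only sets with $\rho(F)<u$ need to be considered. Such a set has an index $i\in I$, and none of $i-1,i,i+1$ lies in $D$. So $z_D=\mu$ on $C_i\cup C_{i+1}$. By (6), the value of $F$ in (7) is at least $-2\Delta g(F)+\frac78\cdot4\Delta g(F)>0$.

For (ii), take $i\in D\cap I^-$ and a set $F$ attaining $\rho_i$. By (6), its value is less than $-\Delta g(F)+\frac18\cdot4\Delta g(F)<0$.

Let $I'$ be the set $I$ after the pass. Steps 3 and 4 give $I'\subseteq\{i\in I^-\mid\rho_i<\rho_j\}$. If $|I^-|\leqslant|I|/2$, then $|I'|\leqslant|I|/2$.

Otherwise $|I^+|\leqslant3|I|<6|I^-|$. The first member of $I^+$ in the random order is uniform on $I^+$. With probability at least $1/12$, it is one of the $\lceil|I^-|/2\rceil$ members of $I^-$ with smallest $\rho_i$. In that case it equals $j$, by (i) and (ii), and again $|I'|\leqslant|I|/2$.

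Thus each pass halves $|I|$ with probability at least $1/12$. Initially $|I|\leqslant n$, and the algorithm stops when $I=\emptyset$. □

We can now state the main result.

THEOREM 4.1. *Problems* (IP) *and* (RP) *can be solved exactly by a randomized algorithm that makes $O(k^2\log^4n)$ calls in expectation and otherwise runs in expected strongly polynomial time. If $\mathcal F$ has slack rank at most $R$, the same algorithm makes $O((k+R)\log^4n)$ calls in expectation.*

*Proof.* At termination, $u$ is the ratio of a feasible set and $h_E(u)\geqslant0$, so $u=r^*$. For (IP) we output $w_{r^*}$.

There are $O(\log n)$ passes in expectation. Each makes $O(\log n)$ calls in Steps 1–3 and runs Halve $O(\log 2k)$ times. Each iteration of Halve makes $O(\log n)$ calls. Theorem 3.1 applies to each run conditionally on the past, which gives both bounds.

At the start of every pass and every iteration, $u$ is the ratio of a member of $\mathcal F$. All other numbers are obtained from $u$ and the input by Lemma 4.1, by $O(\log n)$ halvings, or from random numbers of $O(\log n)$ bits. Hence they have polynomial size, and the work per call is strongly polynomial. □

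Lemma 2.2 now gives the following.

COROLLARY 4.1. *Under weighted $l_\infty$ norm with bounds, the improvement problems for shortest directed paths, perfect matchings, matroid bases and common bases of two matroids can be solved with $O(k\log^4n)$ calls in expectation. On a simple graph with $\nu$ vertices this is $O(\nu\log^4\nu)$ calls for directed paths, spanning trees, arborescences, assignments and perfect matchings.*

In the link trading example of [17], the feasible sets are $T\triangle S$ for spanning trees $T$. There $O((\nu+|S|)\log^4n)$ minimum spanning tree computations suffice in expectation.

## 5. A Lower Bound for Arbitrary Oracle Algorithms

In this section an algorithm knows $E,S,w,b,p,c$ and $k$, may compute without limit, and may submit any vectors. It learns about $\mathcal F$ only through calls, and it must work however the oracle breaks ties. Following the usual pattern of such lower bounds [13], we construct instances in which a call is unlikely to reveal more than one new digit of the optimal value.

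Fix $J\geqslant1$ and put $N=100J^2$. A *label* is a pair of integers $\lambda=(q,o)$ with $1\leqslant q\leqslant N$ and $1\leqslant o\leqslant N^2$. For a *digit* $\alpha\in\{1,\dots,N\}$, put

$$v(\alpha,\lambda)=\alpha q+o\in\{2,\dots,2N^2\}.$$

The ground set consists of the elements $(j,\lambda)$ and $(i,j,v)$, where $1\leqslant i,j\leqslant J$, $\lambda$ is a label, and $1\leqslant v\leqslant2N^2$. A *table* is a subset that selects one label $\lambda_j=(q_j,o_j)$ for each column $j$ and one entry $v_{ij}$ for each cell $(i,j)$. Thus $n=O(J^7)$, and a table has $k=J^2+J$ elements.

Let $\theta=1/(8JN^2)$ and $\Theta=\sum_{i=1}^J\theta^i$. Take $S=\emptyset$ and $c=2JN^2\Theta$, and set

$$\begin{aligned}
&w=q+\Theta o, && b=q, && p=1/q &&\text{on the element }(j,(q,o)),\\
&w=\theta^i(2N^2-v), && b=0, && p=1 &&\text{on the element }(i,j,v).
\end{aligned}$$

The family depends on hidden digits $\alpha_1,\dots,\alpha_J$ and hidden labels $\lambda_1^*,\dots,\lambda_J^*$. For $1\leqslant d\leqslant J+1$, let $\mathcal F^d$ consist of the tables such that

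(T1) $\lambda_j=\lambda_j^*$ for all $j<d$;

(T2) $v_{ij}\leqslant v(\alpha_i,\lambda_j)$ for all $i\leqslant\min\{d,J\}$ and all $j$;

(T3) $v_{dd}\leqslant v(\alpha_d,\lambda_d)-1$, if $d\leqslant J$.

Let $\mathcal F=\mathcal F^1\cup\dots\cup\mathcal F^{J+1}$.

LEMMA 5.1. *The optimal value of this instance of* (IP) *is $r^*=1-\sum_{i=1}^J\theta^i\alpha_i$.*

*Proof.* The stated number lies in $(0,1)$. On $[0,1]$, the deficiency of each table under $w_r$ is strictly decreasing in $r$. At the stated number,

$$d_{w_{r^*}}(F)-c=\sum_{i=1}^J\theta^iD_i,\qquad D_i=\sum_{j=1}^J\bigl(v(\alpha_i,\lambda_j)-v_{ij}\bigr).$$

On $\mathcal F^{J+1}$ the minimum of this expression is zero. On $\mathcal F^d$ with $d\leqslant J$, we have $D_i\geqslant0$ for $i<d$, $D_d\geqslant1$, and $D_i\geqslant-2JN^2$ for $i>d$. The expression is then at least $\theta^d(1-4JN^2\theta)>0$. □

Choose all hidden digits and labels independently and uniformly.

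LEMMA 5.2. *Fix $j\leqslant J$, a vector $x$, and the hidden digits and labels with indices less than $j$. The probability that no minimizer of $x$ over $\mathcal F$ lies in $\mathcal F^1\cup\dots\cup\mathcal F^j$ is at most $\sqrt{5/N}$.*

*Proof.* Let $\omega_i(v)=\min\{x(i,j,v')\mid1\leqslant v'\leqslant v\}$, a non-increasing function of $v$. Put

$$\psi(\lambda)=x(j,\lambda)+\sum_{i<j}\omega_i(v(\alpha_i,\lambda)).$$

For a digit $\alpha$, let $W_\alpha$ be the set of labels $\lambda$ such that

$$\psi(\lambda)+\omega_j(v(\alpha,\lambda))<\psi(\lambda')+\omega_j(v(\alpha,\lambda')-1)\qquad\text{for all labels }\lambda'. \tag{8}$$

These sets depend only on the fixed data.

Suppose that a table $F\in\mathcal F^d$ with $d>j$ is strictly cheaper than every table in $\mathcal F^j$. Its label in column $j$ is $\lambda_j^*$. This label and the first $j$ entries of the column cost at least $\psi(\lambda_j^*)+\omega_j(v(\alpha_j,\lambda_j^*))$ together.

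Replace them by any label $\lambda'$ and the cheapest entries allowed in $\mathcal F^j$. The new part costs $\psi(\lambda')+\omega_j(v(\alpha_j,\lambda')-1)$. The new table belongs to $\mathcal F^j$, since that family does not restrict the rows after row $j$. Hence $\lambda_j^*\in W_{\alpha_j}$. It remains to bound the probability of this event.

If $\lambda,\lambda'\in W_\alpha$ and $v(\alpha,\lambda)<v(\alpha,\lambda')$, then (8) and the monotonicity of $\omega_j$ give $\psi(\lambda)<\psi(\lambda')$. Therefore, for $\alpha\neq\alpha'$, no two labels in $W_\alpha\cap W_{\alpha'}$ are ordered in opposite ways by $v(\alpha,\cdot)$ and $v(\alpha',\cdot)$.

The map $\lambda\mapsto(v(\alpha,\lambda),v(\alpha',\lambda))$ is injective. By the preceding observation, it sends $W_\alpha\cap W_{\alpha'}$ to a chain in $\{1,\dots,2N^2\}^2$. So this intersection contains at most $4N^2$ of the $N^3$ labels.

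Let $\pi(\lambda)$ be the fraction of digits $\alpha$ with $\lambda\in W_\alpha$. For a uniform label, counting equal and unequal pairs of digits gives $\mathbb E\pi^2\leqslant1/N+4/N$. By the Cauchy–Schwarz inequality,

$$\Pr(\lambda_j^*\in W_{\alpha_j})=\mathbb E\pi\leqslant\sqrt{5/N}.\qquad\square$$

THEOREM 5.1. *For each $J\geqslant1$ there is a distribution on instances of* (IP)*, with $k=J^2+J$ and $n=O(J^7)$, on which any randomized algorithm making fewer than $J$ calls finds the optimal value with probability at most $1/4$. Hence every algorithm that is always correct needs $\Omega(\sqrt k)$ calls in expectation on some instance.*

*Proof.* Let the oracle return a minimizer from the family $\mathcal F^d$ with least possible $d$, and let it break remaining ties by a fixed order of the tables. By conditioning on its random choices, we may assume that the algorithm is deterministic.

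Consider a modified run in which the $j$th call is answered by the same rule from $\mathcal F^1\cup\dots\cup\mathcal F^j$ only. This union depends only on $\alpha_1,\dots,\alpha_j$ and $\lambda_1^*,\dots,\lambda_{j-1}^*$. So the $j$th vector submitted in the modified run is determined by the hidden data with indices less than $j$.

By Lemma 5.2, the true and modified runs differ with probability at most $J\sqrt{5/N}<0.23$. The output of the modified run does not depend on $\alpha_J$. By Lemma 5.1, it is correct with probability at most $1/N\leqslant0.01$. This proves the first assertion.

An algorithm that is always correct must therefore make at least $J$ calls with probability at least $3/4$. On some instance its expected number of calls is at least $3J/4$. □

## 6. Conclusion

We have shown that, with randomization, the inverse dominant problem under weighted $l_\infty$ norm can be solved with a number of oracle calls polynomial in $k$ and $\log n$ and with expected strongly polynomial additional work. Some power of $k$ is necessary. For the standard network improvement problems, the number of calls is nearly linear in the number of vertices. These bounds concern oracle calls, and we do not claim that they improve the running times of methods designed for a single problem.

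The correct exponent of $k$ for general families remains open. Our results place it between $1/2$ and $2$. We also do not know whether the algorithm can be derandomized, or whether Theorem 4.1 extends to denominators with coefficients of both signs, for which estimate (6) fails.
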